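# FSK-Based Majority Vote with Arbitrary Channel Gains: A Sharp Jury Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we ask whether a better channel would make frequency-shift keying (FSK)-based majority vote a better majority vote. In Rayleigh fading, its energy detector is only as reliable as one randomly chosen edge device (ED). We drop the fading model, allow arbitrary channel gains, and give each voting option $D$ resources with isotropic randomization. We show that the mean decision is always a monotone polynomial of degree at most $2D-1$ in the votes. We then prove that, for independent and equally reliable votes, the detector is never more reliable than an error-free majority vote among $2D-1$ EDs. The bound is sharp for every $D$, and it holds for any number of EDs, path loss, power control, and fading law. We also give a lower bound on the reliability that does not deteriorate with $D$. It implies the convergence of distributed learning for a non-convex loss even when the gains are static or chosen adversarially.

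## I. Introduction

In federated edge learning, many EDs train a model with the help of an edge server (ES). Over-the-air computation reduces the uplink cost by letting the channel combine their updates. A convenient update is the majority vote (MV) of the signs of the local stochastic gradients [2]. It can be computed coherently if the EDs have channel state information (CSI) [3]. FSK-based MV (FSK-MV), introduced by Şahin, Everette, and Hoque [1], needs no CSI: each ED puts energy on one of two subcarriers, and the ES picks the stronger one. However, the error formula in [1] shows that, without noise, a minority of $K^-$ out of $K$ EDs wins with probability $K^-/K$. Since the formula assumes exponentially distributed energies, one may suspect that fading is to blame. A line-of-sight channel, or well-chosen transmit powers, might then restore the benefit of many voters.

In the literature, non-coherent aggregation is mostly analyzed through a fading model or through mean energies. In [4], absentees and weighted votes are added to FSK-MV, and the exponential assumption is retained. In [5], each option occupies many subcarriers, and the error rates with and without fading are compared by simulation. In [6] and [7], sums are estimated from received energies. In [8], the influence of the gains is reduced by replacing energies with busy/idle decisions.

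The closest mathematical result is due to Bernardi [9]. He shows that an isotropic planar walk with $m$ steps ends farther from the origin than an independent one with $n$ steps with probability $m/(m+n)$, for any step-length distribution and $m+n>2$. His argument also gives the linearity of the decision for $D=1$, which we therefore do not claim as new. It relies on the angle sum of a triangle and is specific to the plane. In [11], densities and moments of such walks are studied in higher dimensions. We are not aware of a sharp distribution-free comparison of two walks in $\mathbb{C}^D$ for $D\ge2$.

In this study, we obtain such a comparison for every $D$. We first reduce the energy detector to a one-dimensional problem on random signs. We then prove a positivity property of the even moments of biased sign sums. Together, these identify the best possible reliability as that of a jury of $2D-1$ EDs. Finally, we extend the convergence theorem of [1] to all $D$ and remove its fading assumption.

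*Notation:* We identify $\mathbb{C}^D$ with $\mathbb{R}^{2D}$ and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The value of $\operatorname{sign}(0)$ is $\pm1$ with equal probability. The all-one vector is $\mathbf{1}$. Throughout, $J\triangleq2D-1$.

## II. System Model

### A. Scenario

Consider $K$ EDs and one ES. The signal of the $k$th ED arrives with amplitude $a_k\ge0$, whichever option it selects. This number accounts for path loss, power control, shadowing, and fading. The amplitudes may be deterministic or random, and they may be dependent across the EDs. We only require that they be independent of the current votes.

### B. Signal Model

For one gradient coordinate, let $b_k\in\{-1,1\}$ be the vote of the $k$th ED. Each option has $D$ complex resources, on which the ES receives

$$
\mathbf r^{\pm}=\sum_{k:\,b_k=\pm1}\mathbf x_k+\mathbf n^{\pm}\in\mathbb C^D,\qquad |\mathbf x_k|=a_k. \tag{1}
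$$

The noise vectors $\mathbf n^\pm\sim\mathcal{CN}(\mathbf 0,\sigma_{\rm n}^2\mathbf I_D)$ are independent of each other and of everything else, and $\sigma_{\rm n}\ge0$. The detected MV is

$$
v=\operatorname{sign}\left(|\mathbf r^+|^2-|\mathbf r^-|^2\right). \tag{2}
$$

**Assumption 1** (Isotropy). Given the amplitudes and the votes, the vectors $\mathbf x_k$ are independent and uniformly distributed on their spheres.

For $D=1$, this is the scheme of [1], with $x_k=\sqrt{E_{\rm s}P_k}\,h_ks_k$. Here $E_{\rm s}$ is the symbol energy, $P_k$ is the large-scale received power, and $h_k$ is the channel coefficient on the two adjacent subcarriers. If the randomization symbols $s_k$ are uniform on the unit circle, Assumption 1 holds for *every* value of $h_1,\dots,h_K$. If the channel phases are independent and uniform given the gains, it holds for QPSK symbols as well.

For $D>1$, Assumption 1 holds for every channel that is constant over the resources in use, provided that each ED draws its randomization vector uniformly from the unit sphere. It also holds for $D$ receive antennas with isotropic channel directions.

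### C. Learning Model

The goal is to minimize a loss $F(\mathbf w)$ over $\mathbf w\in\mathbb R^q$. In the $n$th round, each ED computes a stochastic gradient from a batch of size $n_{\rm b}$ and votes with the signs of its entries. The ES applies (2) to each coordinate, and the model is updated as $\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\mathbf v^{(n)}$.

For one coordinate, we define the *response* of the detector as $\psi(\mathbf b)\triangleq\mathbb E[v\,|\,\mathbf b]$. Suppose that the true gradient sign is $1$. As in [1], let the votes be independent, each wrong with probability $\epsilon$, so that their mean is $\rho=1-2\epsilon$. We define

$$
f(\rho)\triangleq\mathbb E_\rho[\psi(\mathbf b)],\qquad \kappa\triangleq f(1)=\psi(\mathbf 1). \tag{3}
$$

The detected sign is wrong with probability $(1-f(\rho))/2$. The factor $\kappa$ measures the effect of noise on a unanimous vote. Our benchmark is the error-free MV among $J$ EDs,

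$$
M_J(\rho)\triangleq\mathbb E_\rho[\operatorname{sign}(b_1+\dots+b_J)].
$$

For example, $M_1(\rho)=\rho$ and $M_3(\rho)=(3\rho-\rho^3)/2$.

## III. FSK-Based Majority Vote with Arbitrary Gains

### A. Edge Server - Response to Given Votes

We first show that the detector is a mixture of one-dimensional rules. For $\sigma_{\rm n}>0$ and $z\sim\mathcal N(0,\sigma_{\rm n}^2)$, let

$$
H(x)\triangleq\mathbb E[(x+z)^J],\qquad G(x)\triangleq\mathbb E[\operatorname{sign}(x+z)].
$$

Note that $H$ is an odd polynomial of degree $J$ with non-negative coefficients.

**Lemma 1.** Fix the amplitudes and let $\sigma_{\rm n}>0$. There is a finite non-negative measure $\mu$ on $\prod_k[0,a_k]$, not depending on $\mathbf b$, such that

$$
\psi(\mathbf b)=\int\mathbb E_{\mathbf u}\left[H\Big(\sum_k b_ku_ky_k\Big)\,G\Big(\sum_k u_ky_k\Big)\right]d\mu(\mathbf y), \tag{4}
$$

where $\mathbf u$ is uniform on $\{-1,1\}^K$.

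*Proof:* Let $d=2D=J+1$, and set

$$
\mathbf S=\mathbf r^++\mathbf r^-=\sum_k\mathbf x_k+\mathbf n,\qquad
\mathbf T=\mathbf r^+-\mathbf r^-=\sum_kb_k\mathbf x_k+\mathbf n'.
$$

The vectors $\mathbf n=\mathbf n^++\mathbf n^-$ and $\mathbf n'=\mathbf n^+-\mathbf n^-$ are independent with law $\mathcal N(\mathbf 0,\sigma_{\rm n}^2\mathbf I_d)$. Let $\varphi_d$ be the density of this law. Since $v=\operatorname{sign}\langle\mathbf S,\mathbf T\rangle$,

$$
\psi(\mathbf b)=\int_{\mathbb R^d}\mathbb E\Big[\varphi_d\Big(\mathbf s-\sum_k\mathbf x_k\Big)\operatorname{sign}\langle\mathbf s,\mathbf T\rangle\Big]d\mathbf s.
$$

We evaluate this integral in polar coordinates. The law of $(\mathbf x_1,\dots,\mathbf x_K,\mathbf n')$ is rotation invariant, so all directions contribute equally. We may thus use the directions $\mathbf e_1$ and $-\mathbf e_1$, each with half of the area $A_d$ of the unit sphere. As $J$ is odd, $|t|^J\operatorname{sign}(t)=t^J$, and

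$$
\psi(\mathbf b)=\frac{A_d}{2}\int_{-\infty}^{\infty}t^J\,\mathbb E\Big[\varphi_d\Big(t\mathbf e_1-\sum_k\mathbf x_k\Big)\operatorname{sign}\langle\mathbf e_1,\mathbf T\rangle\Big]dt.
$$

Write $\mathbf x_k=(c_k,\mathbf x_k^\perp)\in\mathbb R\times\mathbb R^{d-1}$. Factoring the Gaussian density and integrating over $t$ and $\mathbf n'$ gives

$$
\psi(\mathbf b)=\mathbb E\left[\frac{A_d}{2}\varphi_{d-1}\Big(\sum_k\mathbf x_k^\perp\Big)H\Big(\sum_kc_k\Big)G\Big(\sum_kb_kc_k\Big)\right]. \tag{5}
$$

The law of each $\mathbf x_k$ is invariant under $c_k\mapsto-c_k$. Hence, we can write $c_k=b_ku_ky_k$, where $y_k=|c_k|$ and $\mathbf u$ is uniform and independent of all $y_k$ and $\mathbf x_k^\perp$. Let $\mu$ be the law of $\mathbf y$, weighted by the bounded factor $\frac{A_d}{2}\varphi_{d-1}(\sum_k\mathbf x_k^\perp)$. Then (5) becomes (4). ∎

We define the *influence* of the $k$th ED as

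$$
\partial_k\psi(\mathbf b)\triangleq\tfrac12\left(\psi(\mathbf b)|_{b_k=1}-\psi(\mathbf b)|_{b_k=-1}\right).
$$

**Lemma 2.** For any amplitudes and any $\sigma_{\rm n}\ge0$, the following hold.

(a) The response $\psi$ is an odd polynomial of degree at most $J$ in the votes.

(b) For all $k$ and $\mathbf b$, $\partial_k\psi(\mathbf b)\ge\partial_k\psi(\mathbf 1)\ge0$. Thus, $\psi$ is monotone, and an ED has the least influence when the others are unanimous.

(c) For $D=1$, $\psi(\mathbf b)=\sum_k\omega_kb_k$ with $\omega_k\ge0$ and $\sum_k\omega_k=\kappa$. If $\sigma_{\rm n}>0$, then

$$
\omega_k=\mathbb P\Big[\Big|\sum_{l\ne k}x_l+n^++n^-\Big|<a_k\Big]. \tag{6}
$$

*Proof:* Averaging preserves the claims, so we may fix the amplitudes. We may also assume $\sigma_{\rm n}>0$, because $\psi$ converges to its noiseless value as $\sigma_{\rm n}\to0$. Indeed, given the vectors $\mathbf x_k$, convergence is clear if the two noiseless energies differ. If they are equal, the mean of $v$ is zero for every $\sigma_{\rm n}$.

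Part (a) follows from (4). For (b), let $X=\sum_{l\ne k}b_lu_ly_l$ and $Y=\sum_{l\ne k}u_ly_l$. Taking the difference in $b_k$ in (4) and averaging over $u_k$ gives

$$
\partial_k\psi(\mathbf b)=\int\mathbb E_{\mathbf u}\left[H_k(X)\,G_k(Y)\right]d\mu(\mathbf y), \tag{7}
$$

where

$$
H_k(x)=\frac{H(x+y_k)-H(x-y_k)}2,\qquad
G_k(x)=\frac{G(x+y_k)-G(x-y_k)}2=\mathbb P[|x+z|<y_k].
$$

The function $H_k$ is an even polynomial of degree at most $2D-2$ with non-negative coefficients. The function $G_k$ is non-negative, even, and non-increasing in $|x|$. Therefore, the lists $H_k(Y)$ and $G_k(Y)$, indexed by $\mathbf u$, are oppositely ordered. The list $H_k(X)$ is a permutation of the list $H_k(Y)$, through the map $u_l\mapsto b_lu_l$. By the rearrangement inequality,

$$
\mathbb E_{\mathbf u}[H_k(X)G_k(Y)]\ge\mathbb E_{\mathbf u}[H_k(Y)G_k(Y)]\ge0.
$$

Since $X=Y$ for $\mathbf b=\mathbf 1$, this proves (b).

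For $D=1$, parts (a) and (b) give the linear form. Also, $H_k=y_k$ and $A_2/2=\pi$, so (7) reads

$$
\omega_k=\pi\,\mathbb E\Big[\varphi_1\Big(\sum_lx_l^\perp\Big)\,|c_k|\;\mathbb P_z\Big[\Big|\sum_{l\ne k}c_l+z\Big|<|c_k|\Big]\Big].
$$

Put $x_k=a_k(\cos\phi,\sin\phi)$ and substitute $t=a_k\sin\phi$. The result is

$$
\omega_k=\int_{-a_k}^{a_k}\mathbb E\Big[\varphi_1\Big(t+\sum_{l\ne k}x_l^\perp\Big)\,\mathbb P_z\Big[\Big|\sum_{l\ne k}c_l+z\Big|<\sqrt{a_k^2-t^2}\Big]\Big]dt,
$$

which is the probability of the disc in (6). ∎

Thus, for $D=1$, the decision has the law of a lottery: the ES copies the $k$th vote with probability $\omega_k$, and it tosses a fair coin with probability $1-\kappa$. This also describes the bias toward nearby EDs observed in [1], since the mean update is $\sum_k\omega_k\mathbb E[b_k]$ for any data distribution. Without noise, the probabilities in (6) are the weights in Weyl's mean-motion formula [10].

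### B. Edge Devices - Independent Votes

A monotone polynomial of degree $J$ can be much steeper than $M_J$, so the degree alone does not give a sharp bound. We need the finer property below. Let $\mathcal C_m$ be the closed convex cone of polynomials

$$
\sum_{j=0}^m\lambda_j\,\rho^{2j}(1-\rho^2)^{m-j},\qquad \lambda_j\ge0.
$$

Since $1=\rho^2+(1-\rho^2)$, we have $\mathcal C_m\subset\mathcal C_{m+1}$.

**Lemma 3.** Let $b_1,\dots,b_K$ be independent signs with mean $\rho$. For all real $\alpha_1,\dots,\alpha_K$ and every integer $m\ge0$, the polynomial $\mathbb E_\rho[(\sum_k\alpha_kb_k)^{2m}]$ belongs to $\mathcal C_m$.

The coefficients $\alpha_k$ may have mixed signs, so a direct expansion has negative terms. We use instead the series behind Kac's telegraph process [12]. The final step is the one commonly used to prove Hunter's positivity theorem [13].

*Proof:* Let

$$
\mathbf R_0=\rho\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
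\mathbf R_1=\sqrt{1-\rho^2}\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

Since $(\mathbf R_0+\mathbf R_1)^2=\mathbf I$, the upper-left entry of $e^{t(\mathbf R_0+\mathbf R_1)}$ is $\cosh t+\rho\sinh t=\mathbb E_\rho[e^{tb_1}]$. Iterating Duhamel's formula gives the absolutely convergent series

$$
e^{t(\mathbf R_0+\mathbf R_1)}=\sum_{s\ge0}\frac{t^s}{s!}\,\mathbb E\left[e^{t\tau_0\mathbf R_0}\mathbf R_1e^{t\tau_1\mathbf R_0}\cdots\mathbf R_1e^{t\tau_s\mathbf R_0}\right],
$$

where $(\tau_0,\dots,\tau_s)$ is uniform on the probability simplex. Each factor $\mathbf R_1$ swaps the two coordinates, so only the terms with $s=2r$ contribute to the upper-left entry. Hence,

$$
\mathbb E_\rho[e^{tb_1}]=\sum_{r\ge0}\frac{(1-\rho^2)^rt^{2r}}{(2r)!}\,\mathbb E\left[e^{\rho t\Theta_r}\right], \tag{8}
$$

where $\Theta_r=\tau_0-\tau_1+\dots+\tau_{2r}\in[-1,1]$. The law of $\Theta_r$ does not depend on $\rho$.

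Replace $t$ by $t\alpha_k$ in (8) and multiply over $k$, using independent copies $\Theta^{(k)}_r$. Comparing the coefficients of $t^{2m}$, with $|\mathbf r|_1=\sum_kr_k$, we obtain

$$
\frac{\mathbb E_\rho[(\sum_k\alpha_kb_k)^{2m}]}{(2m)!}
=\sum_{|\mathbf r|_1\le m}(1-\rho^2)^{|\mathbf r|_1}\rho^{2m-2|\mathbf r|_1}
\left(\prod_k\frac{\alpha_k^{2r_k}}{(2r_k)!}\right)
\frac{\mathbb E\big[(\sum_k\alpha_k\Theta^{(k)}_{r_k})^{2m-2|\mathbf r|_1}\big]}{(2m-2|\mathbf r|_1)!}.
$$

The last two factors involve only even powers. They are therefore non-negative, and they do not depend on $\rho$. ∎

We can now state the main result.

**Theorem 1.** Under Assumption 1, for any $K$, any amplitudes, any $\sigma_{\rm n}\ge0$, and $\rho=1-2\epsilon$ with $0<\epsilon\le1/2$,

$$
\kappa\left(1-\frac{2}{\lfloor1/\epsilon\rfloor}\right)\;\le\;f(\rho)\;\le\;\kappa\,M_{2D-1}(\rho). \tag{9}
$$

For every $D$ and $\rho$, the supremum of $f(\rho)$ over $K$ and the amplitudes is $M_{2D-1}(\rho)$. The lower bound equals $\kappa\rho$ when $1/\epsilon$ is an integer, and it can be replaced by $\kappa\rho$ for all $\epsilon$ when $D\le2$. The value $\kappa\rho$ is attained for $K=1$.

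The proof of Theorem 1 is given in Appendix A.

Theorem 1 has the following consequences.

1) For the original FSK-MV, $f(\rho)=\kappa\rho$ for all gains. Removing fading or changing the power control affects the error probability only through the noise factor $\kappa$.

2) Each additional resource per option adds at most two members to the equivalent jury. No power control, scheduling, or amplitude randomization that is independent of the votes can do better.

3) Let $K$ be odd. Matching the error-free MV among $K$ EDs, at even one $\rho\in(0,1)$, requires $2D\ge K+1$. This is more than one resource per ED.

4) The lower bound is at least $\kappa(1-3\epsilon)$ for every $D$. This is enough for learning, as we show next.

### C. Convergence without a Fading Model

We use the learning assumptions of [1] and [2]. Let $\mathbf g^{(n)}=\nabla F(\mathbf w^{(n)})$.

**Assumption 2** (Bounded loss). $F(\mathbf w)\ge F^*$ for all $\mathbf w$.

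**Assumption 3** (Smoothness). There is a non-negative vector $\mathbf L$ such that, for all $\mathbf w$ and $\mathbf w'$,

$$
F(\mathbf w')\le F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf w'-\mathbf w\rangle+\tfrac12\sum_iL_i(w_i'-w_i)^2.
$$

**Assumption 4** (Gradient noise). Given the past, the stochastic gradients of the EDs are independent and unbiased. Their $i$th entries are unimodal and symmetric about the mean, with variance at most $\sigma_i^2/n_{\rm b}$.

The amplitudes may differ between coordinates and rounds, and they may depend on the whole past of the training. Given the past, they are independent of the current batches, and Assumption 1 holds.

**Theorem 2.** Suppose that the conditional value of $\kappa$ given the past is at least $\kappa_0>0$ for every coordinate and round. For $N$ rounds with $n_{\rm b}=N/\gamma$ and $\eta=1/\sqrt{\|\mathbf L\|_1n_{\rm b}}$, and for every $D$,

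$$
\mathbb E\left[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\right]\le\frac1{\sqrt N}\left(\frac{\sqrt{\|\mathbf L\|_1}}{\kappa_0\sqrt\gamma}\Big(F(\mathbf w^{(0)})-F^*+\frac\gamma2\Big)+\frac{3\sqrt3}{8}\sqrt\gamma\,\|\boldsymbol\sigma\|_1\right). \tag{10}
$$

The proof of Theorem 2 is given in Appendix B.

The channel enters (10) only through the probability of detecting a unanimous vote. For $D=1$, the standard error formula for non-coherent binary FSK gives

$$
\kappa=1-\mathbb E\left[\exp\Big(-\frac{|\sum_kx_k|^2}{2\sigma_{\rm n}^2}\Big)\right].
$$

In independent Rayleigh fading, this equals $\Xi/(\Xi+2)$, where $\Xi=E_{\rm s}\sum_kP_k/\sigma_{\rm n}^2$. With ideal power control, the first term of (10) is then that of [1, Theorem 1]. Our smaller constant in the second term comes only from a tighter use of Gauss's inequality.

### D. Comparisons

*1) Rayleigh fading:* Suppose that the vectors $\mathbf x_k$ are independent isotropic Gaussians and $\sigma_{\rm n}=0$. Let $\pi_k$ be the share of the $k$th ED in the total mean power, and let $\Pi=\sum_{k:b_k=1}\pi_k$. The two energies are then gamma variables, and

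$$
\mathbb P[v=1\,|\,\mathbf b]=\mathbb P[\mathrm{Beta}(D,D)<\Pi]=\mathbb P[\mathrm{Binomial}(J,\Pi)\ge D]. \tag{11}
$$

Hence, the detector acts as the majority of $J$ votes drawn with replacement. This explains the number $2D-1$, but the calculation is specific to Gaussian signals. Other amplitude laws can outperform Rayleigh fading for the same $K$, as shown in Section IV.

*2) Random walks:* For identically distributed independent amplitudes, $\psi$ is symmetric in the votes. Lemma 2(a) then extends the theorem in [9] to every even dimension. For two isotropic walks in $\mathbb R^{2D}$ with $m$ and $K-m$ steps, the probability that the first ends farther from the origin, with ties split evenly, is a polynomial in $m$ of degree at most $2D-1$.

*3) Real-valued signals:* In one real dimension and without noise, $f(\rho)$ is the noise stability of a weighted majority function. There, the Gaussian limit $\frac2\pi\arcsin\rho$ has been conjectured to be a *lower* bound, as the asymptotic form of a conjecture in [14]. Theorem 1 shows that the Gaussian limit is extremal in every even dimension, as an *upper* bound.

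*4) Non-isotropic channels:* For $D\ge2$, a uniform phase alone cannot replace Assumption 1. Consider two antennas, no noise, and three EDs with independent uniform phases and the fixed channel vectors

$$
(\sqrt{1+2t^2},0),\qquad(0,1),\qquad(t,0).
$$

As $t\to0$, we have $\psi(1,1,\pm1)=\psi(1,-1,-1)=1$, while $\psi(1,-1,1)\to0$. Thus, the third ED can harm the option it votes for. Moreover, $f(\rho)\to(3\rho+\rho^3)/4<\rho$ for $0<\rho<1$, so the lower bound in (9) fails.

## IV. Numerical Results

We evaluate closed-form expressions for $\sigma_{\rm n}=0$ and $\epsilon=0.4$. For $D=2$, Lemma 2(a) and Theorem 1 give

$$
f=(1-\theta)M_1+\theta M_3,\qquad\theta=1-f'(1)\in[0,1].
$$

Here $f'(1)$ is the sum over $k$ of the probability that the $k$th ED wins alone against all the others.

For three equal amplitudes, this probability is $\frac2\pi\int_0^{\pi/3}\sin^2\phi\,d\phi$ for each ED, so $\theta=3\sqrt3/(4\pi)$. For Rayleigh fading, (11) shows that $\theta$ is the probability that three draws are distinct, i.e., $\theta=1-3\sum_k\pi_k^2+2\sum_k\pi_k^3$. For imperfect power control, we use the cell of [1] with effective path loss exponent $2$, i.e., $P_k=(1+99(k-1)/49)^{-1}$.

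**Table I.** Probability of detecting the wrong gradient sign.

| Channel | $K$ | Error, $D=1$ | $\theta$ | Error, $D=2$ |
|---|---|---|---|---|
| Rayleigh, equal powers | 3 | 0.400 | 0.222 | 0.389 |
| No fading, equal powers | 3 | 0.400 | 0.413 | 0.380 |
| Rayleigh, imperfect power control | 50 | 0.400 | 0.653 | 0.369 |
| Rayleigh, equal powers | 50 | 0.400 | 0.941 | 0.355 |
| Infimum over all gains and $K$ | – | 0.400 | 1 | 0.352 |

For $D=1$, the channel makes no difference. For $D=2$, removing fading and equalizing the powers both help. However, 50 equal-power EDs in Rayleigh fading are already within $0.003$ of the best possible error. For comparison, the error-free MV among 50 EDs is wrong with probability $0.078$.

## V. Concluding Remarks

In this study, we determine how reliable FSK-MV can be when the channel gains are arbitrary. With $D$ isotropically randomized resources per option, the limit is exactly the reliability of an error-free MV among $2D-1$ EDs. The weakness of the vote therefore persists without fading. The convergence of learning, in turn, needs no fading model.

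Two questions remain open. For $D\ge3$, we prove $f(\rho)\ge\kappa\rho$ only when $1/\epsilon$ is an integer, and we expect it for all $\epsilon$. We also do not know whether the upper bound extends to non-isotropic channel vectors.

## Appendix A: Proof of Theorem 1

As in the proof of Lemma 2, it suffices to prove the inequalities for fixed amplitudes and $\sigma_{\rm n}>0$.

*Upper bound.* The mean of $\psi$ is affine in the mean of each vote. Hence, $f'(\rho)=\sum_k\mathbb E_\rho[\partial_k\psi(\mathbf b)]$, and (7) gives

$$
f'(\rho)=\sum_k\int\mathbb E_{\mathbf u}\left[G_k(Y)\;\mathbb E_\rho\Big[H_k\Big(\sum_{l\ne k}u_ly_lb_l\Big)\Big]\right]d\mu(\mathbf y).
$$

The polynomial $H_k$ is a non-negative combination of the powers $x^{2m}$ with $m\le D-1$. By Lemma 3 with $\alpha_l=u_ly_l$, the inner expectation belongs to $\mathcal C_{D-1}$. The weight $G_k(Y)$ and the measure $\mu$ are non-negative and do not depend on $\rho$. Therefore, $f'\in\mathcal C_{D-1}$, i.e.,

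$$
f'(\rho)=(1-\rho^2)^{D-1}\sum_{j=0}^{D-1}\lambda_j\left(\frac{\rho^2}{1-\rho^2}\right)^j,\qquad\lambda_j\ge0.
$$

In an MV among $J$ EDs, a vote matters exactly when the others are tied. Thus,

$$
M_J'(\rho)=J\binom{2D-2}{D-1}\left(\frac{1-\rho^2}{4}\right)^{D-1}.
$$

It follows that $f'/M_J'$ is non-decreasing on $[0,1)$. Since $f(0)=M_J(0)=0$, the ratio $f(\rho)/M_J(\rho)$ is the average of $f'/M_J'$ over $[0,\rho]$ with weight $M_J'$. This average is non-decreasing in $\rho$. Hence, it is at most $f(1)/M_J(1)=\kappa$.

*Lower bound.* For a set $I$ of EDs, let $\mathbf b^I$ equal $-1$ on $I$ and $1$ elsewhere. Define $\ell(I)\triangleq\kappa-\psi(\mathbf b^I)$.

The vector $\sum_{k\in I}\mathbf x_k$ is isotropic and independent of the other signals. Given its norm, the members of $I$ therefore act as one ED satisfying Assumption 1 whenever they vote together. Apply Lemma 2(b) to this merged ED and average over its amplitude. For every $I'$ disjoint from $I$, we obtain

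$$
\ell(I\cup I')-\ell(I')\ge\ell(I)\ge0. \tag{12}
$$

Let $m=\lfloor1/\epsilon\rfloor$. Independently for each ED, place it in one of the disjoint sets $I_1,\dots,I_m$ with probability $\epsilon$ each, and in none of them otherwise. Each $\mathbf b^{I_j}$ then consists of independent votes with mean $\rho$. By (12) and the oddness of $\psi$,

$$
m\,(\kappa-f(\rho))=\mathbb E\Big[\sum_{j=1}^m\ell(I_j)\Big]\le\ell(\{1,\dots,K\})=2\kappa.
$$

This is the lower bound in (9).

For $D\le2$, Lemma 2(a) gives $f(\rho)=f_1\rho+f_3\rho^3$. Lemma 2(b) gives $f'(0)\ge f'(1)$, so $f_3\le0$. Hence, $f(\rho)\ge(f_1+f_3)\rho=\kappa\rho$.

*Sharpness.* For $K=1$, $\psi(b_1)=\kappa b_1$, so $f(\rho)=\kappa\rho$.

Now let $a_k=1$ for all $k$, fix $\sigma_{\rm n}$, and let $K\to\infty$. The contributions of the EDs to $(\mathbf r^+,\mathbf r^-)$ are independent and identically distributed. They have mean zero and real covariance $\frac1{2D}\operatorname{diag}((1-\epsilon)\mathbf I,\epsilon\mathbf I)$. By the central limit theorem, $(\mathbf r^+,\mathbf r^-)/\sqrt K$ converges in law to two independent isotropic Gaussian vectors with powers $1-\epsilon$ and $\epsilon$. Ties have probability zero in the limit. By (11) with $\Pi=1-\epsilon$, we conclude that $f(\rho)\to M_J(\rho)$. Since $\kappa\le1$, this limit is the supremum. ∎

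## Appendix B: Proof of Theorem 2

Condition on the past, and consider a coordinate with $g_i^{(n)}\ne0$. Let $s=|g_i^{(n)}|\sqrt{n_{\rm b}}/\sigma_i$. Under Assumption 4, Gauss's inequality, in the form used in [2], bounds the probability of a wrong vote by

$$
\epsilon_i=\begin{cases}\dfrac{2}{9s^2},&s>2/\sqrt3,\\[2mm]\dfrac12-\dfrac{s}{2\sqrt3},&s\le2/\sqrt3.\end{cases}
$$

In both cases, $\epsilon_i\le1/2$ and $\epsilon_i\le\sqrt3/(8s)$. If $\sigma_i=0$, we take $\epsilon_i=0$.

By Lemma 2, $\psi$ is odd and monotone. Hence, the mean of $\operatorname{sign}(g_i^{(n)})v_i^{(n)}$ is at least its value when every ED errs with probability exactly $\epsilon_i$. Since $\lfloor1/\epsilon\rfloor\ge\max\{2,2/(3\epsilon)\}$ for $0<\epsilon\le1/2$, Theorem 1 gives

$$
\mathbb E\left[\operatorname{sign}(g_i^{(n)})\,v_i^{(n)}\,\middle|\,\text{past}\right]\ge\kappa_0\max\{0,1-3\epsilon_i\}\ge\kappa_0\left(1-\frac{3\sqrt3\,\sigma_i}{8|g_i^{(n)}|\sqrt{n_{\rm b}}}\right).
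$$

Combining this with Assumption 3, we obtain

$$
\mathbb E\left[F(\mathbf w^{(n+1)})-F(\mathbf w^{(n)})\,\middle|\,\text{past}\right]\le-\eta\kappa_0\|\mathbf g^{(n)}\|_1+\eta\kappa_0\frac{3\sqrt3\,\|\boldsymbol\sigma\|_1}{8\sqrt{n_{\rm b}}}+\frac{\eta^2}2\|\mathbf L\|_1.
$$

Taking expectations, summing over $n$, and using Assumption 2 gives

$$
\mathbb E\left[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\right]\le\frac{F(\mathbf w^{(0)})-F^*}{\kappa_0\eta N}+\frac{\eta\|\mathbf L\|_1}{2\kappa_0}+\frac{3\sqrt3\,\|\boldsymbol\sigma\|_1}{8\sqrt{n_{\rm b}}}.
$$

Substituting $n_{\rm b}$ and $\eta$ yields (10). ∎
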